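# NEWTON'S METHOD FOR GENERALIZED EQUATIONS WITHOUT MAJORIZING SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Josephy extended the Newton–Kantorovich theorem and the domain of attraction theorem to generalized equations $0\in f(x)+N_C(x)$. He assumed that $f'$ is Lipschitz continuous, that one linearization is strongly regular, and that the first step or the initial error is suitably small.

We give a short, self-contained proof of both theorems, with the same hypotheses, radii and error bounds. No majorizing sequence is constructed. The Newton–Kantorovich theorem follows from two inequalities for the actual step lengths, each carried from one step to the next by one line of algebra.

AMS Subject Classifications: 65K15, 49M15, 90C33

Key Words: Generalized Equations, Strong Regularity, Newton–Kantorovich Theorem

## Significance and Explanation

Optimality conditions and complementarity problems can be written as generalized equations and solved by repeated linearization. Josephy's Newton–Kantorovich theorem says that if the first linearized problem is stable and the first step is short enough, then a solution exists and the process finds it.

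His proof compares the iteration with a second Newton iteration, applied to a scalar quadratic, which needs a convergence theory of its own. This paper dispenses with the second iteration. It is enough to keep track of the length of the last step and the total distance travelled.

---

**1. Introduction.** Josephy [4] proved two convergence theorems for Newton's method under Robinson's condition of strong regularity [9]. The domain of attraction theorem concerns starting points near a known solution. The deeper Newton–Kantorovich theorem produces a solution, locates it in an explicit ball, and bounds the error of every iterate. Josephy obtained the latter from the majorant theory of Ortega and Rheinboldt [7]. Ferreira and Silva [2] later proved it, in a more general form, with majorant functions and invariant sets.

A majorizing sequence supplies the ball and the error bound together, and must then be analyzed to extract each of them. Our observation is that both are immediate when treated separately. The error bound needs only the crude fact that the first $k$ steps, in suitable units, have total length at most $1-2^{-k}$. The sharp ball follows because a certain difference of two squares never decreases.

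Sections 2 and 3 introduce generalized equations and their linearizations. Section 4 defines the radii that appear in the theorems and proves that they exist. Section 5 contains both theorems and their proofs, and section 6 compares the argument with earlier ones. Beyond elementary calculus, we use only the contraction mapping principle.

**2. Generalized Equations.** Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $D\subset\mathbb R^n$ is open and convex. The map $f:D\to\mathbb R^n$ is differentiable and, for some $b>0$,

$$\|f'(x)-f'(y)\|\le b\|x-y\|\qquad(x,y\in D).$$

We write $\bar B(x,s)$ for the closed ball with center $x$ and radius $s$.

**Definition 1.** For $x\in C$, the normal cone $N_C(x)$ consists of all $w$ such that $\langle w,y-x\rangle\le0$ for every $y\in C$. For $x\notin C$ it is empty. The *generalized equation* determined by $f$ and $C$ is

$$0\in f(x)+N_C(x).\tag{1}$$

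For example, $C=\mathbb R^n$ gives the equation $f(x)=0$, and $C=\mathbb R^n_+$ gives the nonlinear complementarity problem.

**3. Linearization of Generalized Equations.** Only the single-valued term of (1) is linearized.

**Definition 2.** For $x\in D$ and $z\in\mathbb R^n$, put

$$L_x(z)=f(x)+f'(x)(z-x),\qquad S_x(z)=L_x(z)+N_C(z).$$

The *linearization* of (1) at $x$ is the relation $0\in S_x(z)$.

We need two facts. First, for $x,z\in D$,

$$\|f(z)-L_x(z)\|=\Big\|\int_0^1\big[f'(x+t(z-x))-f'(x)\big](z-x)\,dt\Big\|\le\tfrac12 b\|z-x\|^2.\tag{2}$$

Second, for $x,y\in D$,

$$v\in S_x(z)\iff v+L_y(z)-L_x(z)\in S_y(z),\tag{3}$$

since both sides say that $v-L_x(z)\in N_C(z)$.

**4. Strong Regularity.** The following condition takes the place of an invertible derivative.

**Definition 3** (Robinson [9]). Let $p\in D$ and $d>0$. A solution $c$ of $0\in S_p(z)$ is *strongly regular with constant $d$* if there are neighborhoods $U$ of $0$ and $W$ of $c$ with the following property. For each $v\in U$, the relation $v\in S_p(z)$ has exactly one solution $z=T(v)$ in $W$, and $T$ is Lipschitz continuous with constant $d$.

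A solution $x^*$ of (1) is called strongly regular if this holds with $p=c=x^*$.

Josephy's theorems are stated in terms of three radii.

**Definition 4.** Given $p,c,d$ as above, positive numbers $\rho,r,R$ are *admissible radii* if the following holds for every $x\in D\cap\bar B(p,\rho)$. For each $v\in\bar B(0,R)$, the relation $v\in S_x(z)$ has exactly one solution $z=T_x(v)$ in $\bar B(c,r)$, and

$$\big(1-d\|f'(x)-f'(p)\|\big)\,\|T_x(v)-T_x(w)\|\le d\|v-w\|\qquad(v,w\in\bar B(0,R)).\tag{4}$$

Any constants with the property in [4, Corollary 1] are admissible, and our theorems hold for every admissible choice. The next lemma serves only to show that such a choice exists. Both the result and the contraction argument are Robinson's [9].

**Lemma 1.** *Every strongly regular solution has admissible radii.*

*Proof.* Choose $R>0$ so small that, with $r=2dR$, we have $\bar B(0,2R)\subset U$ and $\bar B(c,r)\subset W$. By continuity of $f$ and $f'$, there is $\rho>0$ such that every $x\in\bar B(p,\rho)$ lies in $D$ and satisfies

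$$q:=d\|f'(x)-f'(p)\|<1,\qquad \|L_p(z)-L_x(z)\|\le R\quad\text{for all }z\in\bar B(c,r).$$

Fix such an $x$. For $\|v\|\le R$, define $\Phi_v(z)=T(v+L_p(z)-L_x(z))$. Since $T(0)=c$, this map sends $\bar B(c,r)$ into itself. By (3), its fixed points are exactly the solutions of $v\in S_x(z)$ in that ball. Moreover,

$$\|\Phi_v(z)-\Phi_w(z')\|\le d\|v-w\|+q\|z-z'\|.$$

Taking $w=v$ shows that $\Phi_v$ is a contraction, so it has a unique fixed point $T_x(v)$. Taking $z=T_x(v)$ and $z'=T_x(w)$ gives (4). ∎

**5. Newton's Method for Generalized Equations.** Fix admissible radii. For $x\in D\cap\bar B(p,\rho)$, let

$$G(x)=T_x(0),$$

the unique solution in $\bar B(c,r)$ of the linearization at $x$. Newton's method is the iteration $x_{k+1}=G(x_k)$. Note that $G(p)=c$.

Both theorems come from comparing the Newton steps taken from two points $x$ and $y$. In Theorem 1, $y$ is a solution, so that $G(y)=y$. In Theorem 2, $y$ is the iterate before $x$, so that $G(y)=x$. One estimate covers both cases.

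**Lemma 2.** *Let $x,y\in D\cap\bar B(p,\rho)$ satisfy $\frac12b\|x-y\|^2\le R$. If $G(y)$ equals $x$ or $y$, then*

$$\big(1-bd\|x-p\|\big)\,\|G(x)-G(y)\|\le\tfrac12bd\,\|x-y\|^2.$$

*Proof.* Put $z=G(y)$ and $v=L_x(z)-L_y(z)$. One of $L_x(z)$ and $L_y(z)$ equals $f(z)$, so (2) gives $\|v\|\le\frac12b\|x-y\|^2\le R$. Since $0\in S_y(z)$, (3) gives $v\in S_x(z)$, and hence $z=T_x(v)$. Now apply (4) with $w=0$, using $\|f'(x)-f'(p)\|\le b\|x-p\|$. ∎

**Theorem 1** (domain of attraction). *Let $x^*$ be a strongly regular solution of (1) with constant $d$, and let $\rho,r,R$ be admissible radii for $p=c=x^*$. Let $x_0\in D$ and $m=\|x_0-x^*\|$. Assume*

$$bdm<\tfrac23,\qquad \tfrac12bm^2\le R,\qquad \bar B(x^*,m)\subset D\cap\bar B(x^*,\rho).$$

*Put $\alpha=d/(1-bdm)$ and $h=\frac12\alpha bm$. Then $h<1$, all Newton iterates are defined, and for $k\ge0$,*

$$\|x_{k+1}-x^*\|\le\tfrac12\alpha b\,\|x_k-x^*\|^2,\tag{5}$$

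$$\|x_k-x^*\|\le 2(\alpha b)^{-1}h^{2^k}.\tag{6}$$

*Proof.* The condition $bdm<\frac23$ gives $h<1$. If $\|x_k-x^*\|\le m$, then $x_{k+1}$ is defined, and Lemma 2 with $x=x_k$ and $y=x^*$ gives (5). The right side of (5) is at most $hm\le m$, so the argument repeats for every $k$. By (5), each of the numbers $\frac12\alpha b\|x_k-x^*\|$ is at most the square of its predecessor. The first of them is $h$, which gives (6). ∎

**Theorem 2** (Newton–Kantorovich). *Let $x_0\in D$, let $x_1$ be a strongly regular solution of $0\in S_{x_0}(z)$ with constant $d$, and let $\rho,r,R$ be admissible radii for $p=x_0$, $c=x_1$. Put $m=\|x_1-x_0\|$ and $a=bdm$. Assume*

$$a\le\tfrac12,\qquad \tfrac12bm^2\le R,\qquad \bar B(x_0,t^*)\subset D\cap\bar B(x_0,\rho),\quad\text{where }\ t^*=\frac{1-\sqrt{1-2a}}{bd}.$$

*Then all Newton iterates are defined and lie in $\bar B(x_0,t^*)$. They converge to a solution $x^*\in\bar B(x_0,t^*)$ of (1), and*

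$$\|x^*-x_k\|\le\frac{(2a)^{2^k}}{2^k\,bd}\qquad(k\ge0).\tag{7}$$

*Proof.* For as long as the iterates are defined, write

$$s_k=bd\,\|x_k-x_{k-1}\|,\qquad u_k=1-s_1-\dots-s_k .$$

We show by induction on $k\ge1$ that $x_k$ is defined and that

$$2^ks_k\le(2a)^{2^{k-1}},\tag{8}$$

$$u_k^2-s_k^2\ge1-2a.\tag{9}$$

For $k=1$ both are equalities, because $s_1=a$ and $u_1=1-a$.

Assume the claim up to $k$. Since $2a\le1$, (8) gives $s_j\le 2a\cdot2^{-j}\le2^{-j}$ for $j\le k$. Hence $u_k\ge2^{-k}$. Also $s_k\le a$, that is, $\|x_k-x_{k-1}\|\le m$.

As $u_k$ is positive, (9) gives $u_k\ge\sqrt{1-2a}$. The polygonal path $x_0,\dots,x_k$ therefore has length $(1-u_k)/(bd)\le t^*$, so it lies in $\bar B(x_0,t^*)$.

Thus $x_{k+1}$ is defined, and Lemma 2 applies with $x=x_k$ and $y=x_{k-1}$. Since $u_k\le1-bd\|x_k-x_0\|$, it yields

$$2u_ks_{k+1}\le s_k^2.\tag{10}$$

Using $u_k\ge2^{-k}$ in the first line below and $u_{k+1}=u_k-s_{k+1}$ in the second, we obtain

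$$2^{k+1}s_{k+1}\le 2^ks_k^2/u_k\le(2^ks_k)^2,\tag{11}$$

$$u_{k+1}^2-s_{k+1}^2=u_k^2-2u_ks_{k+1}\ge u_k^2-s_k^2.\tag{12}$$

These give (8) and (9) for $k+1$, and the induction is finished.

By (8), for every $k\ge0$,

$$\sum_{j>k}s_j\le(2a)^{2^k}\sum_{j>k}2^{-j}=2^{-k}(2a)^{2^k}.$$

So the iterates converge to some $x^*\in\bar B(x_0,t^*)\subset D$, and (7) holds.

Finally, $-L_{x_k}(x_{k+1})\in N_C(x_{k+1})$ for every $k$, and $L_{x_k}(x_{k+1})\to f(x^*)$. The graph of $N_C$ is closed, because $C$ is closed and the inequalities in Definition 1 pass to limits. Hence $-f(x^*)\in N_C(x^*)$. ∎

**Remark 1.** These are Theorems 1 and 2 of [4], with $\alpha$ in place of the letter $a$ in the first. A few symbols are corrupted in the available text of that report, and we have read them as its proofs require. This concerns the point of linearization in its Corollary 1, the constant factors in its Theorem 1, and the conditions involving $R$ and $\rho$ in its Theorem 2. For the last, compare [2, (12)].

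**Remark 2.** Finite dimension was never used, and the only property of $N_C$ we needed is its closed graph. The same proofs therefore apply when $f$ acts between Banach spaces and $N_C$ is replaced by any set-valued map with closed graph.

**6. Comparison with Earlier Proofs.** Lemma 2 merges two estimates that Josephy derives separately, and the deduction of Theorem 1 from it is the classical one. Inequality (10) is essentially his relation (17). The simplification lies in passing from (10) to Theorem 2, which earlier proofs do in one of three ways.

*Majorizing sequences.* Josephy follows Ortega [6] and Ortega and Rheinboldt [7]. He introduces the Newton sequence of a scalar quadratic and quotes seven facts about that iteration, including its monotonicity, its limit and its rate. He also quotes a comparison lemma that transfers these facts to the iterates [4, Lemmas A.1 and A.2]. Here both lemmas are replaced by (11), (12) and a geometric series.

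*Invariant sets.* Ferreira and Svaiter [3] gave a simplified proof for equations, and Ferreira and Silva [2] use the same method for generalized equations. It still requires an analysis of the scalar Newton iteration, followed by the construction of a family of sets that the Newton map carries into one another. Neither is needed here. Those papers also prove uniqueness and further rate estimates, which are not part of Josephy's theorems and which we do not claim.

*Recurrences.* Kantorovich's original method for equations [5] re-establishes the hypotheses at every iterate. It carries recursively defined bounds for the inverse derivative, the step and the parameter $a$, and checks that the resulting balls are nested. Our proof has no recursively defined bounds and works in one ball throughout.

The ideas behind (8) and (9) both have precedents for equations. Halving the step while doubling the bound on the inverse goes back to Kantorovich. It also underlies the short "one constant" theorem of Ciarlet and Mardare [1], which corresponds to $a=\frac12$ and gives the radius $1/(bd)$ and a geometric rate, rather than $t^*$ and (7). For the scalar majorant, the quantity in (9) is constant, a fact that underlies the error bounds of Potra and Pták [8]; see also Yamamoto [10].

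What we add is the use of that quantity as a monotone function of the actual step lengths. Once it has secured the sharp radius, the crude estimate $u_k\ge2^{-k}$ is enough for the full error bound.
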